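\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathpazo,enumitem}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\W}{\mathcal W}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\sffamily A uniform bound on the active-set changes of\\ Fej\'er monotone methods for linear programming}
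\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a linear program, the Douglas--Rachford algorithm (ADMM), the primal-dual hybrid gradient method and the proximal point method follow a spiral as long as the active set stays the same. We prove that the total number of changes of the active set is bounded by a constant that does not depend on the cost vector, the right-hand side or the starting point. The program may be degenerate, infeasible or unbounded. It follows that the whole sequence of step directions is close to a bounded number of uniform rotations, and that the over-relaxed methods find a strictly complementary solution of a solvable program from almost every starting point. Examples show that the bound fails for quadratic objectives and for projections onto boxes.
\end{abstract}

\section{Introduction}

Let a Fej\'er monotone sequence $(x_n)_{n\in\NN}$ converge to a point $\bar z$ of its target set. Extending a result of Rockafellar \cite{Rock}, Bauschke, Krishan Lal and Wang \cite{BKW} showed that the cluster points of
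\begin{equation}\label{e:dirs}
\Big(\frac{x_n-x_{n+1}}{\|x_n-x_{n+1}\|}\Big)_{n\in\NN}
\quad\text{and}\quad
\Big(\frac{x_n-\bar z}{\|x_n-\bar z\|}\Big)_{n\in\NN}
\end{equation}
are normal to that set at $\bar z$. Their examples of zigzagging come from averages of the identity and a linear isometry. In their planar example the directions rotate uniformly, so that the cluster sets are finite or fill a circle. We ask how much of an actual run of an algorithm is explained by this example.

For linear programming, it describes the Douglas--Rachford algorithm, the primal-dual hybrid gradient method (PDHG) and the proximal point method between two changes of the active set; see \cite{Boley,LiuLu,PoonLiang}. So the question is how many changes there are. Under nondegeneracy they eventually stop \cite{Boley,PoonLiang}, and \cite{ADLL} has a counterpart for infeasible programs. Without nondegeneracy, \cite{LuYang,DILY} bound the time needed to identify the nondegenerate variables in terms of how close the limit is to degeneracy. Very recently, it was shown in \cite{FI} that PDHG eventually identifies the entire partition of its limit, degenerate indices included. These results concern the tail of the sequence, and the time at which the tail begins is unbounded as the data vary.

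We control the whole sequence. Consider the program
\begin{equation}\label{e:LP}
\text{minimize }\scal{c}{\xi}\quad\text{subject to}\quad A\xi=b,\quad \xi\in\RR^p_+ .
\end{equation}
Our main result (Theorem~\ref{t:main} and Corollary~\ref{c:LP}) says the following for each of the three methods, run with constant step sizes and a constant relaxation parameter $\mu\in\left]0,2\right[$.
\begin{quote}
\emph{There is a constant $K$, depending only on $A$ and the parameters of the method, such that the active set changes at most $K$ times, for every $b$, every $c$ and every starting point.}
\end{quote}
In this respect the methods resemble pivoting methods. We are not aware of an earlier bound of this kind. Our proof uses compactness and gives no explicit value for $K$. We also deduce that, for $\mu>1$, almost every starting point leads to a strictly complementary solution whenever a solution exists. This property is familiar from interior point methods \cite{GY}, whereas unrelaxed PDHG is reported to miss it on most practical instances \cite{LuYang}.

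Section~\ref{s:aux} collects the lemmas. The bound and its consequences are proved in Section~\ref{s:main}, and Section~\ref{s:large} shows where the bound fails. In Section~\ref{s:rigid} we prove that the orthogonality relation shared by the examples in \cite{BKW} forces linearity in finite dimensions, but not in $\ell^2$.

We follow the notation of \cite{BC}. Except in Example~\ref{ex:shift},
\[
\boxed{\text{$X$ is a Euclidean space of dimension $d$, and $\mu\in\left]0,2\right[$ is fixed.}}
\]
Intervals of indices are sets of consecutive elements of $\NN=\{0,1,\dots\}$, finite or not. A \emph{run} is a family $e_n=(y_n,u_n)\in X\times X$, indexed by an interval, such that
\begin{equation}\label{e:run}
x_n:=y_n+u_n\quad\text{satisfies}\quad x_{n+1}=x_n-\mu u_n=(1-\mu)x_n+\mu y_n .
\end{equation}
In the applications, $y_n$ is the image of $x_n$ under a resolvent. On $X\times X$ we use the symmetric bilinear form
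\[
q\big((y,u),(y',u')\big):=-\scal{y}{u'}-\scal{y'}{u}.
\]
For a linear isometry $U$ of $X$, put $T_U:=(1-\frac\mu2)\Id+\frac\mu2U$. A \emph{uniform rotation} with angle $\theta\in[0,\pi]$ is a sequence of unit vectors $n\mapsto\cos(n\theta)a+\sin(n\theta)a'$, where $a,a'$ are orthonormal if $0<\theta<\pi$. The letter $C$ denotes positive constants that may change from line to line.

\section{Auxiliary results}\label{s:aux}

The first two lemmas concern linear iterations.

\begin{lemma}\label{l:iso}
Let $V$ be a linear subspace of $X\times X$ on which $\scal yu=0$.
\begin{enumerate}
\item There is a linear isometry $U$ of $X$ with $U(y+u)=y-u$ for all $(y,u)\in V$.
\item There are $1>\rho_1>\dots>\rho_l>0$ and $\theta_1,\dots,\theta_l\in[0,\pi]$ such that, for every $v\in X$,
\begin{equation}\label{e:modes}
(\forall n\geq1)\quad T_U^nv=P_{\Fix U}v+\sum_{j=1}^l a_j\rho_j^n\omega_j(n)
\end{equation}
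for some $a_j\ge0$ and uniform rotations $\omega_j$ with angle $\theta_j$. If $\mu\geq1$, then every $\theta_j$ is positive. If $\mu>1$, then $T_U$ is invertible.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): On $V$ we have $\|y+u\|=\|y-u\|$, and an isometry between subspaces of $X$ extends to $X$.
(ii): The operator $T_U$ is normal. Its eigenvalues have the form $\zeta=1-\frac\mu2+\frac\mu2e^{\mathrm i\varphi}$, and $|\zeta|^2=1-\mu(1-\frac\mu2)(1-\cos\varphi)$. Hence eigenvalues of equal modulus are equal or conjugate, and the only possible real ones are $1$ and $1-\mu$. Apply the spectral theorem.
\end{proof}

\begin{lemma}\label{l:zeros}
Let $\rho_j,\theta_j$ be as in Lemma~\ref{l:iso}. There is $K_0$ with the following property. Suppose that
\begin{equation}\label{e:f}
f(n)=\alpha+\beta n+\sum_{j=1}^l a_j\rho_j^n\cos(n\theta_j+\phi_j)
\end{equation}
is not the zero sequence and is nonnegative on an interval $I$. Then $f$ has at most $K_0$ zeros in $I$. If $I$ is infinite and $\mu\geq1$, then $f(n)\not\to0$.
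\end{lemma}
\begin{proof}
We may assume that $a_j\geq0$, and that $\phi_j\in\{0,\pi\}$ when $\theta_j\in\{0,\pi\}$. There are $k\in\NN$ and $\gamma\in\left]0,1\right]$, depending only on the angles $\theta_j$, such that for $\theta_j>0$ any $k$ consecutive integers include one with $\cos(n\theta_j+\phi_j)\leq-\gamma$.

For real $s$, put $t_0(s):=|\alpha+\beta s|$ and $t_j(s):=a_j\rho_j^s$, and discard those functions that vanish identically. Below, all bounds are independent of $\alpha,\beta,a_j,\phi_j$. If $\beta\ne0$, remove from $\RR$ a sufficiently long interval of bounded length centred at $-\alpha/\beta$. On the remainder, the derivative of each $\ln(t_i/t_j)$ with $i\neq j$ is bounded away from $0$. After removing a bounded number of further intervals of bounded length, we are therefore left with a bounded number of intervals, on each of which some fixed $j$ satisfies $\gamma t_j>\sum_{i\neq j}t_i$.

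If $j=0$ or $\theta_j=0$, then $f$ has no zero in that interval. Otherwise $f$ is negative at one of any $k$ consecutive integers in it, so it contains fewer than $k$ points of $I$. This bounds the number of zeros. Finally, if $\mu\ge1$ and $f(n)\to0$, then $t_0\equiv0$ and only the second case occurs, so $I$ is finite.
\end{proof}

The next lemma is a version of Kalman's observability decomposition.

\begin{lemma}\label{l:obs}
Let $W_0\subseteq W$ be linear subspaces of $X\times X$ with $q(W_0,W)=\{0\}$. Then at least one of the following holds.
\begin{enumerate}
\item There is a linear subspace $Y\neq\{0\}$ of $X$ such that $(P_Yy,P_Yu)\in W_0$ for all $(y,u)\in W$.
\item There is $C$ such that every run $(e_j)_{0\le j\le d}$ satisfies $\|x_0\|\leq C\sum_{j=0}^d\dist(e_j,W_0)$.
\end{enumerate}
In case {\rm(ii)}, $W_0$ contains neither $(v,0)$ nor $(0,v)$ for $v\neq0$.
\end{lemma}
\begin{proof}
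Apply Lemma~\ref{l:iso}(i) to $W_0$. Then $W_0=\{\frac12(x+Ux,x-Ux)\mid x\in D\}$ for some subspace $D$. The runs on $\{0,\dots,d\}$ form a finite-dimensional space, on which both sides of the inequality in (ii) are seminorms. So if (ii) fails, some run with $x_0\neq0$ lies in $W_0$. Then $x_j=T_U^jx_0\in D$ for $j\le d$. By the Cayley--Hamilton theorem, the span $Y\subseteq D$ of these vectors is invariant under $T_U$, and hence $U(Y)=Y$. For $x\in Y$ and $(y,u)\in W$, the hypothesis on $q$ reads $\scal{x}{y+u}=\scal{Ux}{y-u}$. Thus $P_Y(y-u)=UP_Y(y+u)$, which gives (i).

For the last claim, apply (ii) to the runs $e_j=(v,0)$ and $e_j=(0,(1-\mu)^jv)$.
\end{proof}

We now show that a run tending to $0$ cannot be dominated by a nonnegative linear functional, apart from a trivial case. Testing with real exponential weights is a classical device in oscillation theory \cite{GL}, and the last step is the discrete form of an argument of Datko \cite{Datko}.

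\begin{lemma}\label{l:key}
Let $(e_n)_{n\in\NN}$ be a run such that
\begin{equation}\label{e:conic}
x_n\to0\quad\text{and}\quad(\forall m,n\in\NN)\quad q(e_m,e_n)\geq0=q(e_n,e_n).
\end{equation}
Suppose that a linear functional $\ell$ satisfies $\ell(e_n)\geq0$ and $\|x_n\|\leq\sum_{j=0}^d\ell(e_{n+j})$ for all $n$. Then $y_n=0$ for all $n$. If $\mu>1$, then also $u_n=0$ for all $n$.
\end{lemma}
\begin{proof}
The hypotheses pass to tails, so for the first claim it suffices to refute $y_0\neq0$. Assume that $y_0\ne0$. Let $G$ be the closed convex cone generated by the $e_n$, so that $q\geq0$ on $G\times G$. Since $y_n\perp u_n$, we have $\|e_n\|=\|x_n\|$ and
\begin{equation}\label{e:pyth}
\|x_{n+1}\|^2=(1-\mu)^2\|x_n\|^2+\mu(2-\mu)\|y_n\|^2=\|x_n\|^2-\mu(2-\mu)\|u_n\|^2 .
\end{equation}
Put $\rho:=\varlimsup\|x_n\|^{1/n}$.

\emph{Step 1: all $x_n$ are nonzero and $\rho>\max\{0,1-\mu\}$.}
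For $\mu>1$ this is clear from \eqref{e:pyth}. Let $\mu\leq1$. By \eqref{e:pyth}, $x_1\ne0$ and $\kappa:=(1-\mu)\|x_0\|/\|x_1\|<1$. If $(0,v)\in G$ and $\|v\|=1$, then $\scal{v}{y_j}\leq0$ for all $j$. So \eqref{e:run} and \eqref{e:pyth} give
\[
(\forall n\geq1)\quad\scal{v}{x_n}\leq(1-\mu)^n\|x_0\|\leq\kappa\|x_n\| .
\]
If $n\geq1$, $x_n\neq0$ and $y_n=0$, then $v=x_n/\|x_n\|$ violates this inequality. By induction, all $x_n$ and $y_n$ are nonzero. If $\|y_n\|/\|x_n\|\to0$ along a subsequence, then a cluster point $v$ of $x_n/\|x_n\|$ along it violates the inequality as well. Hence $\inf_n\|y_n\|/\|x_n\|>0$, and \eqref{e:pyth} gives $\rho>1-\mu$.

\emph{Step 2: $\rho<1$.}
Here we use the conical case of \cite[Theorem~3.1]{BKW}, which can be seen directly. If $(v,0)\in G$, then $\scal{v}{u_n}\leq0$, so $\scal v{x_n}$ increases to $0$ and is thus nonpositive. If $\|u_n\|/\|x_n\|\to0$ along a subsequence, then a cluster point $v$ of $x_n/\|x_n\|$ along it satisfies $(v,0)\in G$, whence $\scal vv\leq0$. This is impossible, so \eqref{e:pyth} gives $\rho<1$.

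\emph{Step 3: the contradiction.}
Let $\rho<t\leq(1+\rho)/2$ and $n\in\NN$, and put $(\hat y,\hat u):=\sum_{j\geq0}t^{-j}e_{n+j}\in G$. Summing \eqref{e:run} with these weights yields
\[
tx_n=(t+\mu-1)\hat u-(1-t)\hat y .
\]
By Steps 1 and 2, the numbers $t+\mu-1$ and $1-t$ are bounded below by a positive constant. Since $\scal{\hat y}{\hat u}\leq0$, we obtain $\|(\hat y,\hat u)\|\leq C\|x_n\|$ with $C$ independent of $t$ and $n$. Therefore
\[
\sum_{j\geq0}t^{-j}\|x_{n+j}\|\leq(d+1)\,\ell(\hat y,\hat u)\leq C\|x_n\| .
\]
Let $t\downarrow\rho$. The tails $s_n:=\sum_{j\geq n}\rho^{-j}\|x_j\|$ are then finite and satisfy $s_n\leq C(s_n-s_{n+1})$. So they decay geometrically, contrary to the definition of $\rho$.

Thus $y_n=0$ and $e_n=(1-\mu)^ne_0$ for all $n$. If $\mu>1$, the inequalities $\ell(e_n)\geq0$ force $\ell(e_n)=0$, and hence $x_n=0$, for all $n$.
\end{proof}

We turn to the structure that the three algorithms have in common. A \emph{lossless system of order $p$} is a linear subspace $\W$ of $X\times X\times\RR^p\times\RR^p$ whose elements $(y,u,\xi,\eta)$ satisfy
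\begin{equation}\label{e:W}
\scal yu+\scal\xi\eta=0,\qquad\qquad (y,u)=0\ \Rightarrow\ (\xi,\eta)=0 .
\end{equation}
On $\W$, the pair $(\xi,\eta)$ is thus a linear function of $(y,u)$, and polarization gives
\begin{equation}\label{e:polar}
q\big((y,u),(y',u')\big)=\scal{\xi}{\eta'}+\scal{\xi'}{\eta}.
\end{equation}
In particular, Lemma~\ref{l:obs} applies to the projection $W$ of $\W$ onto $X\times X$ and to $W_0:=\{(y,u)\mid(y,u,0,0)\in\W\}$. We call $\W$ \emph{observable} if Lemma~\ref{l:obs}(ii) holds.

An \emph{orbit} of $\W$ is a family $w_n=(y_n,u_n,\xi_n,\eta_n)$ such that $(y_n,u_n)$ is a run and
\begin{equation}\label{e:orbit}
w_m-w_n\in\W,\qquad \xi_n\geq0,\qquad\eta_n\geq0,\qquad\scal{\xi_n}{\eta_n}=0
\end{equation}
for all indices $m,n$. An orbit may lie in any translate of $\W$; for \eqref{e:LP}, the translate encodes $b$ and $c$. Put $h_n:=\xi_n-\eta_n$, so that $\xi_n$ and $\eta_n$ are the positive and negative parts of $h_n$.

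An index $n$ has \emph{type} $\sigma\in\{-1,1\}^p$ if $\sigma_ih_{n,i}\geq0$ for all $i$; it may have several types. A \emph{phase} is an interval whose indices have a common type. An interval is \emph{full} if every coordinate of $h_n$ takes both a positive and a negative value on it.

Let $\W_\sigma$ be the subspace of $\W$ given by $\eta_i=0$ when $\sigma_i=1$ and $\xi_i=0$ when $\sigma_i=-1$. On it $\scal yu=0$, so Lemma~\ref{l:iso} provides an isometry $U_\sigma$. Write $T_\sigma:=T_{U_\sigma}$, and fix $\vartheta\in\left]0,1\right[$ that bounds the norm of $T_\sigma$ on $(\Fix U_\sigma)^\perp$ for every $\sigma$.

\begin{lemma}\label{l:basic}
There are linear maps $L,L'\colon X\to\RR^p$ such that the following hold for every orbit of $\W$.
\begin{enumerate}
\item $\|u_{n+1}\|^2+\frac{2-\mu}{\mu}\|u_{n+1}-u_n\|^2\leq\|u_n\|^2$ and $\|u_{n+1}\|\geq(1-\mu)\|u_n\|$.
\item $h_{n+1}-h_n=Lu_n+L'(u_{n+1}-u_n)$.
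\item The vector $v_\sigma:=P_{\Fix U_\sigma}u_n$ is the same for all indices $n$ of type $\sigma$.
\item Within a phase of type $\sigma$ we have $u_{n+1}=T_\sigma u_n$. Hence $\|u_n-v_\sigma\|$ and $\|u_{n+1}-u_n\|$ shrink there by at least the factor $\vartheta$ per step.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\Delta$ for the difference between indices $n+1$ and $n$. By \eqref{e:run}, $\Delta y=-\mu u_n-\Delta u$. Since $\Delta h$ is a linear function of $(\Delta y,\Delta u)$, this gives (ii). By \eqref{e:W} and \eqref{e:orbit}, $\scal{\Delta y}{\Delta u}=-\scal{\Delta\xi}{\Delta\eta}\geq0$. That is, $\|\Delta u\|^2\leq-\mu\scal{u_n}{\Delta u}$, which gives (i). If $m$ and $n$ have type $\sigma$, then $w_m-w_n\in\W_\sigma$, so
\[
2(u_m-u_n)=(\Id-U_\sigma)(x_m-x_n)\in(\Fix U_\sigma)^\perp .
\]
This gives (iii) and, for $m=n+1$, also (iv).
\end{proof}

The last two lemmas treat the two regimes of an orbit: $h_n$ is large compared with the step, or it is not. In the first regime, a change of sign requires a long drift, and the type of that drift soon disappears for good.

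\begin{lemma}\label{l:far}
Let $p\geq1$ and $B\geq1$. There is $R>0$ with the following property. If the domain of an orbit of $\W$ is partitioned into consecutive finite full intervals $I_1,\dots,I_N$, each a union of at most $B$ phases, then at most $4\cdot2^p+3$ of them contain an index $n$ with $\|h_n\|_\infty>R\|u_n\|$.
\end{lemma}
\begin{proof}
The constants $C$ depend only on $\W$, $\mu$ and $B$. Let $k\leq N-3$, $n\in I_k$ and $|h_{n,i}|>R\|u_n\|$. Choose $n'\in I_{k+1}$ with $h_{n,i}h_{n',i}<0$, and partition $\{n,\dots,n'-1\}$ into at most $2B$ phases. If such a phase $J$ has type $\sigma$ and $t$ elements, then Lemma~\ref{l:basic} gives
\[
\sum_{j\in J}|h_{j+1,i}-h_{j,i}|\leq t\delta+C\|u_n\|,\qquad\text{where }\delta:=|(Lv_\sigma)_i| .
\]
These sums add up to more than $R\|u_n\|$. So, if $R$ is large, one of the phases satisfies $t\delta>R\|u_n\|/(4B)$. Fix this phase and its type $\sigma$, and let $m$ be its last index. Then $\delta>0$ and
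\[
\eps:=\|u_m-v_\sigma\|\leq\vartheta^{t-1}\|u_n\|\leq 4B\,t\vartheta^{t-1}\delta/R\leq C\delta/R .
\]

We claim that no index beyond $I_{k+3}$ has type $\sigma$. Suppose that $m'$ is such an index. By Lemma~\ref{l:basic}(iii),
\[
\|u_{m'}\|^2\geq\|v_\sigma\|^2=\|u_m\|^2-\eps^2 .
\]
Lemma~\ref{l:basic}(i) now gives $\|u_{j+1}-u_j\|\leq C\eps$ for $m\leq j<m'$. The interval $J':=\{m,\dots,\max I_{k+3}\}$ is a union of at most $4B$ phases, and within each of them these increments decay geometrically. Hence $\|u_j-v_\sigma\|\leq C\eps$ on $J'$. By Lemma~\ref{l:basic}(ii), for large $R$,
\[
(\forall j\in J')\quad|h_{j+1,i}-h_{j,i}-(Lv_\sigma)_i|\leq C\delta/R<\delta .
\]
So $j\mapsto h_{j,i}$ is monotone on $I_{k+2}\cup I_{k+3}$. This is impossible because both intervals are full, and the claim follows.

To $k$ we have thus attached a type whose last occurrence lies in $I_k\cup\dots\cup I_{k+3}$. Each of the $2^p$ types is attached to at most four values of $k\le N-3$.
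\end{proof}

\begin{lemma}\label{l:near}
Let $\W$ be observable, $p\geq1$ and $R>0$. There is $H\in\NN$ with the following property. If an orbit on $\{0,\dots,N\}$ satisfies $N\geq H$, $u_N\neq0$ and $\|h_n\|_\infty\leq R\|u_n\|$ for all $n$, then $\{0,\dots,N-H\}$ is not full.
\end{lemma}
\begin{proof}
The constants $C$ depend only on $\W$, $\mu$ and $R$. Subtracting $y_N$ from every $y_n$ produces another orbit with the same $u_n$ and $h_n$, so we assume that $y_N=0$. By the last claim of Lemma~\ref{l:obs}, the map $(y,u,\xi,\eta)\mapsto(u,\xi,\eta)$ is injective on $\W$. Since $w_n-w_N\in\W$ and $0<\|u_N\|\le\|u_n\|$, we obtain
\begin{equation}\label{e:size}
\|w_n\|\leq C\|u_n\|\qquad(0\leq n\leq N).
\end{equation}

\emph{Step 1: there is $k$, independent of the orbit, such that $\|u_{n+k}\|\leq\frac12\|u_n\|$ whenever $n+k\leq N$.}
Let $k=k_1k_2$ and suppose that $\|u_{n+k}\|>\frac12\|u_n\|$. Divide the $k$ steps into $k_2$ groups of $k_1$ consecutive steps. By Lemma~\ref{l:basic}(i), one group, starting at $m$ say, has $\sum_j\|u_{j+1}-u_j\|^2\leq C\|u_n\|^2/k_2$. If $k_2/k_1$ is large, then $\|u_j-u_m\|\leq\frac14\|u_n\|$ in this group by Cauchy--Schwarz. Hence $\|x_{m+k_1}-x_m\|\geq\frac14\mu k_1\|u_n\|$, which contradicts \eqref{e:size} if $k_1$ is large.

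\emph{Step 2: passing to the limit.}
Let $\mathcal D$ be the compact set of all $(0,v,\xi,\eta)\in\W$ with $\|v\|=1$, $\xi\ge0$, $\eta\geq0$ and $\scal\xi\eta=0$. Take a sequence of orbits as above, together with indices $n$ such that $N-n\to\infty$. By \eqref{e:size} and Step~1, $w_N/\|u_n\|\to0$, and along a subsequence the families $(w_{n+j}/\|u_n\|)_j$ converge termwise. The limit is an orbit $(w^*_j)_{j\in\NN}$ that lies in $\W$ itself, tends to $0$, and has $\|u_0^*\|=1$. By \eqref{e:polar}, it satisfies \eqref{e:conic}.

On $\W$, the sum $\sum_i(\xi_i+\eta_i)$ is a linear function of $(y,u)$, and $\dist((y,u),W_0)\leq C\|(\xi,\eta)\|$. By observability, a multiple of this sum can serve as $\ell$ in Lemma~\ref{l:key}. We conclude that $w_0^*\in\mathcal D$ and $\mu\leq1$.

So if $\mu>1$ or $\mathcal D=\varnothing$, then $N$ is bounded and the lemma holds vacuously for large $H$. Otherwise, for every $\eps\in\left]0,1\right[$ there is $H$ such that
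\begin{equation}\label{e:close}
\|w_N\|\leq\eps\|u_n\|\quad\text{and}\quad\dist\big(w_n/\|u_n\|,\mathcal D\big)\leq\eps\qquad(0\leq n\leq N-H).
\end{equation}

\emph{Step 3: conclusion for $\mu\leq1$.}
For $0\le n\leq N-H$, let $w^n=(0,v^n,\xi^n,\eta^n)\in\mathcal D$ be within $\eps$ of $w_n/\|u_n\|$. Applying \eqref{e:polar} to $w^n$ and $w_j-w_N$ gives $\scal{v^n}{y_j}\leq C\|w_N\|$ for all $j$. By \eqref{e:run} and \eqref{e:close}, for $1\le n\le N-H$,
\[
(1-2\eps)\|u_n\|\leq\scal{v^n}{x_n}\leq(1-\mu)^n\scal{v^n}{x_0}+C\eps\|u_n\| .
\]
Let $\eps$ be small. If $\mu=1$, this is impossible; so $N=H$, and $\{0\}$ is not full.

If $\mu<1$, use $\|u_n\|\geq(1-\mu)^n\|u_0\|$ and $\|y_0\|\leq\eps\|u_0\|$ to obtain $\scal{v^n}{u_0}\geq(1-C\eps)\|u_0\|$. Hence $\|v^n-v^0\|\leq C\sqrt\eps$, and then $\|w^n-w^0\|\leq C\sqrt\eps$ by \eqref{e:W}. Thus all vectors $h_n/\|u_n\|$ with $n\leq N-H$ lie within $C\sqrt\eps$ of $\xi^0-\eta^0$. By the last claim of Lemma~\ref{l:obs}, $\|\xi-\eta\|_\infty$ has a positive minimum on $\mathcal D$. For small $\eps$, some coordinate of $h_n$ therefore keeps its sign on $\{0,\dots,N-H\}$.
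\end{proof}

\section{The uniform bound and directional asymptotics}\label{s:main}

In the following theorem, $\sgn$ acts coordinatewise and takes the values $-1$, $0$ and $1$.

\begin{theorem}\label{t:main}
For every lossless system $\W$ there is $K=K(\W,\mu)$ such that every orbit of $\W$ has at most $K$ indices $n$ with $\sgn h_{n+1}\neq\sgn h_n$.
\end{theorem}
\begin{proof}
We first show, by induction on $p+d$, that the domain of every orbit is a union of a bounded number of phases. For $p=0$ there is only one phase. Let $p\geq1$.

If $\W$ is not observable, take $Y$ from Lemma~\ref{l:obs}(i). The map $w\mapsto w-(P_Yy,P_Yu,0,0)$ sends $\W$ into $\W\cap(Y^\perp\times Y^\perp\times\RR^p\times\RR^p)$, which is a lossless system over $Y^\perp$. It sends orbits to orbits and preserves $h_n$, so the induction hypothesis applies.

Now let $\W$ be observable. On an interval that is not full, there is $i$ such that $\xi_{n,i}$ vanishes throughout or $\eta_{n,i}$ vanishes throughout. Imposing this equation on $\W$ and deleting the $i$th coordinates of $\xi$ and $\eta$ yields one of $2p$ lossless systems of order $p-1$. The given orbit yields an orbit of that system on the interval, whose phases are phases of the given orbit. By induction there is $B$ such that every interval that is not full is a union of at most $B-1$ phases. Choose $R$ for this $B$ by Lemma~\ref{l:far}, and then $H$ for this $R$ by Lemma~\ref{l:near}.

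Given an orbit, repeatedly cut off the shortest full initial interval of what remains of its domain. Suppose that this can be done $N$ times, giving $I_1,\dots,I_N$. Each $I_k$ ceases to be full when its last index is removed, so it is a union of at most $B$ phases. If $u_n=0$, then $h_j=h_n$ for $j\geq n$ by Lemma~\ref{l:basic}. Hence $u_n\neq0$ on $I_1,\dots,I_{N-1}$.

Any $H+1$ consecutive intervals among these contain an index with $\|h_n\|_\infty>R\|u_n\|$. Otherwise Lemma~\ref{l:near}, applied to their union, would show that the first of them is not full. Lemma~\ref{l:far} therefore gives
\[
N\leq(H+1)(4\cdot2^p+4).
\]
So the cutting stops after a bounded number of steps, and the remainder is not full. This completes the induction.

It remains to count the changes of $\sgn h_n$ within a phase of type $\sigma$. By Lemma~\ref{l:basic}(ii),(iv) and \eqref{e:modes}, the nonnegative sequence $\sigma_ih_{n,i}$ has the form \eqref{e:f} after the first index of the phase. By Lemma~\ref{l:zeros}, it vanishes identically there or has a bounded number of zeros.
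\end{proof}

We now describe the algorithms. For \eqref{e:LP}, suppose that $E:=\{\xi\in\RR^p\mid A\xi=b\}$ is nonempty, and let $\gamma>0$. The relaxed \emph{Douglas--Rachford algorithm}, which is equivalent to relaxed ADMM \cite{EB}, reads
\begin{equation}\label{e:DR}
\xi_n=P_{\RR^p_+}x_n,\qquad\eta_n=\xi_n-x_n,\qquad
x_{n+1}=x_n-\mu\big(\xi_n-P_E(\xi_n+\eta_n-\gamma c)\big).
\end{equation}

Next, let $S$ be a skew-symmetric and $M$ a symmetric positive definite $d\times d$ matrix, let $r\in\RR^d$, and put $\Omega:=\RR^p_+\times\RR^{d-p}$. The relaxed \emph{proximal point method in the metric $M$} is
\begin{equation}\label{e:PP}
M(x_n-y_n)\in Sy_n+r+N_\Omega(y_n),\qquad x_{n+1}=(1-\mu)x_n+\mu y_n .
\end{equation}
Here we let $\xi_n$ consist of the first $p$ coordinates of $y_n$, and we define $\eta_n$ by $(\eta_n,0)=Sy_n+r-M(x_n-y_n)$. The program \eqref{e:LP} corresponds to
\[
S=\begin{pmatrix}0&-A^{\mathsf T}\\A&0\end{pmatrix},\qquad r=\begin{pmatrix}c\\-b\end{pmatrix}.
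\]
Then $M=\gamma^{-1}\Id$ gives the classical proximal point method. The choice
$M=\left(\begin{smallmatrix}\tau_1^{-1}\Id&A^{\mathsf T}\\A&\tau_2^{-1}\Id\end{smallmatrix}\right)$
gives PDHG with step sizes $\tau_1,\tau_2>0$, where $\tau_1\tau_2\|A\|^2<1$; see \cite{HY}. Programs with free variables and inequality constraints also fit \eqref{e:PP}.

If \eqref{e:LP} has a solution, then in all cases $(x_n)_{n\in\NN}$ is Fej\'er monotone with respect to the fixed point set of the iteration (in the metric $M$ for \eqref{e:PP}) and converges to a fixed point \cite[Chapter~5]{BC}. The limit $\bar\xi$ of $\xi_n$ solves \eqref{e:LP}, and the limit $\bar\eta$ of $\eta_n$ is a positive multiple of an optimal dual slack.

\begin{corollary}[{\bf boundedly many active-set changes}]\label{c:LP}
In \eqref{e:DR} and \eqref{e:PP}, the supports of $\xi_n$ and $\eta_n$ change at most $K$ times. For \eqref{e:DR}, the constant $K$ depends only on $\ker A$ and $\mu$, and not on $b$, $c$, $\gamma$ or $x_0$. For \eqref{e:PP}, it depends only on $S$, $M$, $p$ and $\mu$, and not on $r$ or $x_0$. No solution needs to exist.
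\end{corollary}
\begin{proof}
For \eqref{e:DR}, put $u_n:=(x_n-x_{n+1})/\mu$ and $y_n:=x_n-u_n$. We obtain an orbit of
\[
\W=\big\{(y,u,\xi,\eta)\ \big|\ y+u=\xi-\eta,\ \ y-u=(2P_{\ker A}-\Id)(\xi+\eta)\big\},
\]
and \eqref{e:W} holds because $2P_{\ker A}-\Id$ is an isometry. For \eqref{e:PP}, give $X=\RR^d$ the inner product $y^{\mathsf T}Mu$ and put $u_n:=x_n-y_n$. We obtain an orbit of
\[
\W=\big\{(y,u,\xi,\eta)\ \big|\ \xi\text{ is the vector of the first $p$ coordinates of $y$},\ \ (\eta,0)=Sy-Mu\big\},
\]
and \eqref{e:W} holds because $y^{\mathsf T}Sy=0$. Apply Theorem~\ref{t:main}.
\end{proof}

\begin{remark}
For Douglas--Rachford on uncapacitated minimum cost flow problems, $K$ depends only on the graph and on $\mu$. In contrast to their number, the \emph{time} of the changes has no uniform bound. For $p=1$, $A=0$, $b=0$, $\gamma=\mu=1$, $x_0=1$ and small $c>0$, iteration \eqref{e:DR} is $x_{n+1}=\max\{x_n,0\}-c$, and the sign changes after about $1/c$ steps.
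\end{remark}

The planar rotation in \cite[Section~4]{BKW} now accounts for the entire sequence of directions.

\begin{corollary}[{\bf boundedly many rotations}]\label{c:dir}
There is $K'$, with the same dependence as $K$, such that the following hold for every sequence generated by \eqref{e:DR} or \eqref{e:PP}, with the metric $M$ in the latter case.
\begin{enumerate}
\item Let $0<\eps\leq\frac12$. All but at most $K'\ln(1/\eps)$ of the indices with $x_{n+1}\neq x_n$ are covered by at most $K'$ intervals, on each of which $(x_n-x_{n+1})/\|x_n-x_{n+1}\|$ stays within $\eps$ of a uniform rotation.
\item Suppose that $x_n\to\bar z$ and that $(x_n)_{n\in\NN}$ is not eventually constant. Then both sequences in \eqref{e:dirs} are asymptotic to uniform rotations with a common angle $\theta$, and $\theta>0$ if $\mu\geq1$. Their cluster sets are finite if $\theta\in2\pi\mathbb Q$, and equal to one and the same great circle otherwise.
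\end{enumerate}
\end{corollary}
\begin{proof}
(i): There are at most $K+1$ phases. After the first index of a phase, $u_n$ is given by \eqref{e:modes}, whose terms have norms $a_j\rho_j^n$ for $0\le j\le l$, with $\rho_0:=1$. The $\rho_j$ are distinct and come from a finite list. So, outside a bounded number of intervals of length at most $C\ln(1/\eps)$, one of these norms is at least $2/\eps$ times the sum of the others. Normalizing gives the claim.

(ii): In the last phase, $v_\sigma=0$ and $x_n-\bar z=\mu\sum_{k\geq n}u_k$. Both $u_n$ and $x_n-\bar z$ are dominated by the first $j$ with $a_j>0$. Identify the span of $\omega_j$ with $\mathbb C$ or $\RR$, and put $\zeta:=\rho_je^{\mathrm i\theta_j}$. The two dominant terms are positive multiples of $\zeta^n$ and $\zeta^n/(1-\zeta)$. The claim follows from Lemma~\ref{l:iso}(ii) and the density of the orbits of an irrational rotation.
\end{proof}

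\begin{corollary}[{\bf over-relaxation gives strict complementarity}]\label{c:strict}
Suppose that \eqref{e:LP} has a solution and that $1<\mu<2$. Apply \eqref{e:DR} or \eqref{e:PP} to it. Then, for every $x_0$ outside a countable union of hyperplanes, all coordinates of $\bar\xi+\bar\eta$ are positive.
\end{corollary}
\begin{proof}
Regard $h_0=h(x_0)$ and $x_1=F(x_0)$ as functions of the starting point. If $\bar\xi_i=\bar\eta_i=0$, then $h_{n,i}\to0$. In the last phase $\sigma_ih_{n,i}$ is nonnegative and of the form \eqref{e:f}, so Lemma~\ref{l:zeros} gives $h_{n,i}=0$ for large $n$. It therefore suffices to show that each set $(F^n)^{-1}(Z_i)$, where $Z_i:=\{x\mid h_i(x)=0\}$, lies in a finite union of hyperplanes.

This is true for $Z_i$ itself. Indeed, for \eqref{e:DR} we have $h(x)=x$. For \eqref{e:PP} we have $x=y+M^{-1}(Sy+r-(\eta,0))$, and for each type the pairs $(y,\eta)$ with $\xi_i=\eta_i=0$ lie in a subspace of dimension $d-1$.

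On the points of type $\sigma$, the map $F$ agrees with an affine map with linear part $T_\sigma$, which is invertible by Lemma~\ref{l:iso}(ii). So the preimage of a hyperplane under $F$ lies in a finite union of hyperplanes, and induction on $n$ finishes the proof.
\end{proof}

\begin{remark}
Corollary~\ref{c:strict} fails for every $\mu\leq1$. For $p=1$, $A=0$, $b=c=0$ and any $x_0<0$, iteration \eqref{e:DR} gives $x_{n+1}=(1-\mu)x_n$, so that $\bar\xi=\bar\eta=0$.
\end{remark}

\section{Large numbers of active-set changes}\label{s:large}

In Corollary~\ref{c:LP}, the cone $\Omega$ cannot be replaced by a box, and the skew-symmetric matrix $S$ cannot be replaced by a monotone one. Both examples use \eqref{e:PP} in $\RR^3$ with $M=\Id$, $r=0$ and $\mu=1$. We write $x_n=(t_n,s_n,\lambda_n)$.

\begin{example}[{\bf a box}]
Let $\Omega=[-1,1]\times\RR^2$ and $S(t,s,\lambda)=(-\lambda,-\lambda,t+s)$, which encode the constraints $|t|\leq1$ and $t+s=0$. Let $x_0=(0,a,0)$. Then the number of passages of $t_n$ between $-1$ and $1$ tends to infinity as $a\to\infty$.
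\end{example}
\begin{proof}
The iteration reads $t_{n+1}=P_{[-1,1]}(t_n+\lambda_{n+1})$ and
\[
s_n+\mathrm i\lambda_n=(1+\mathrm i)(s_{n+1}+\mathrm i\lambda_{n+1})+\mathrm it_{n+1}.
\]
Hence $|s_n+\mathrm i\lambda_n-a(1+\mathrm i)^{-n}|\leq\sum_{k\geq1}2^{-k/2}<3$. As long as $a2^{-n/2}\geq5$, we get $t_n=-1$ for $n\equiv2$ and $t_n=1$ for $n\equiv6\pmod 8$.
\end{proof}

If the upper bound is instead expressed through a slack variable, then Corollary~\ref{c:LP} does apply.

\begin{example}[{\bf a quadratic objective}]
Let $\Omega=\RR_+\times\RR^2$ and $S(t,s,\lambda)=(t-s,\,s-t+\lambda,\,-s)$, which encode the minimization of $\frac12(t-s)^2$ subject to $t\geq0$ and $s=0$. Let $x_0=(1,0,0)$. Then $t_n>0$ and $t_n=0$ both occur infinitely often.
\end{example}
\begin{proof}
We have $x_n=(\Id+S)x_{n+1}-(\eta_n,0,0)$ with $t_{n+1}\ge0$, $\eta_n\geq0$ and $t_{n+1}\eta_n=0$. By induction, all $x_n$ are rational and nonzero.

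Suppose that $t_n=0$ for large $n$. Then eventually $s_{n+1}=-\eta_n\leq0$, and $(s_n,\lambda_n)\neq0$ is obtained from $(s_{n+1},\lambda_{n+1})$ by the matrix $\left(\begin{smallmatrix}2&1\\-1&1\end{smallmatrix}\right)$. Its eigenvalues are not real, so $s_n$ is positive infinitely often, a contradiction.

Suppose that $t_n>0$ for large $n$. Then eventually $x_{n+1}=(\Id+S)^{-1}x_n$. The characteristic polynomial $(z-1)(z-2)^2-1$ of $\Id+S$ has one real root $z_0\in\left]2,3\right[$, which is irrational, and two nonreal roots of modulus $\sqrt{5/z_0}<z_0$. If the nonreal roots contributed to $t_n$, they would dominate and make it change sign. So $t_n/t_{n+1}=z_0$ for large $n$, contrary to rationality.
\end{proof}

\section{Orthogonality forces linearity: a finite-dimensional effect}\label{s:rigid}

All examples in \cite{BKW} satisfy $Tx\perp x-Tx$, and all are linear. Many nonlinear maps satisfy this relation too, for instance the Douglas--Rachford operator of any two closed convex cones. Lemma~\ref{l:key}, which needs no polyhedrality, shows that they produce no new sequences converging to $0$.

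\begin{theorem}\label{t:rigid}
Let $T\colon X\to X$ be firmly nonexpansive with $Tx\perp x-Tx$ for all $x$. Suppose that $x_{n+1}=(1-\mu)x_n+\mu Tx_n$ for all $n$ and that $x_n\to0$. Then there is a linear isometry $U$ such that $x_n=T_U^nx_0$ for all $n$.
\end{theorem}
\begin{proof}
The run $e_n:=(Tx_n,x_n-Tx_n)$ satisfies $q(e_m,e_n)=\scal{y_m-y_n}{u_m-u_n}\geq0$, and hence \eqref{e:conic}. By Lemma~\ref{l:iso}(i), it suffices to show that \eqref{e:conic} implies $q(e_m,e_n)=0$ for all $m,n$. We use induction on $d$, the case $d=0$ being trivial.

Let $W$ be the span of the $e_n$, and put $W_0:=\{e\in W\mid q(e,W)=\{0\}\}$. If Lemma~\ref{l:obs}(i) holds, then $e_n-(P_Yy_n,P_Yu_n)$ is a run in $Y^\perp$ that tends to $0$ and has the same values of $q$, so the induction hypothesis applies.

If Lemma~\ref{l:obs}(ii) holds, choose a finite set $J$ such that $(e_m)_{m\in J}$ spans $W$. The seminorms $\dist(\cdot,W_0)$ and $\sum_{m\in J}|q(e_m,\cdot)|$ on $W$ have the same kernel. Hence Lemma~\ref{l:key} applies with a multiple of $\sum_{m\in J}q(e_m,\cdot)$ as $\ell$. It gives $y_n=0$ for all $n$, and so $q(e_m,e_n)=0$.
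\end{proof}

A nonlinear variant of the shift in \cite[Section~5]{BKW} shows that the dimension matters.

\begin{example}\label{ex:shift}
Let $X=\ell^2(\{1,2,\dots\})$, let $R$ be the right shift, and put $Tx:=\frac12x+\frac12R|x|$, where $|x|$ is taken coordinatewise. Then $T$ is firmly nonexpansive and $Tx\perp x-Tx$ for all $x$. Let $x_0$ have the entry $-2^{-j}$ in position $2^j$ for each $j\geq1$, and zeros elsewhere. Then $x_n:=T^nx_0\to0$, but no tail of this sequence is generated by $\frac12(\Id+U)$ with a linear isometry $U$.
\end{example}
\begin{proof}
The properties of $T$ hold because $x\mapsto R|x|$ is nonexpansive and preserves norms. Coordinatewise, $|x_n|\leq(\frac12\Id+\frac12R)^n|x_0|$. The powers of $\frac12\Id+\frac12R$ tend to $0$ on the standard basis by \cite[Section~5]{BKW}, and hence on all of $X$. So $x_n\to0$.

If a tail were generated by $\frac12(\Id+U)$, then $Ux_n=R|x_n|$ and $\scal{x_m}{x_n}=\scal{|x_m|}{|x_n|}$ on that tail. No coordinate could then take both signs there. Let $\beta_k(n)$ be the $k$th coordinate of $2^nx_n$. Then $\beta_1\equiv0$ and $\beta_k(n+1)=\beta_k(n)+|\beta_{k-1}(n)|$ for $k\geq2$. Thus $\beta_2\equiv-\frac12$, and $\beta_k(n)\to+\infty$ for every $k\geq3$. On the other hand, for $k=2^j$ with $j\geq2$, we have $\beta_k(n)=-2^{-j}$ as long as $n<2^{j-1}$. So every tail has a coordinate that takes both signs.
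\end{proof}

\end{document}
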